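\documentclass[journal,11pt]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\baselinestretch}{1.2}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Zp}{\mathbb{Z}_{p^r}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{Computing Modulo Prime-Power Sums by Masking:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heidari and Pradhan used Quasi Group Codes (QGC) to obtain achievable rates for computing a sum modulo $p^r$, both from two separately encoded memoryless sources and over a memoryless Multiple-Access Channel (MAC) with uniform inputs. We give a short, self-contained proof of both rate regions. One union bound yields two codebooks such that the sum can still be recovered after a random codeword from each has been added to it. The source coding theorem then follows by rejection sampling, and the MAC theorem by a random translation. No second-moment covering lemma or joint typicality argument is needed. We also recover the bound $r$ on the number of layers, with time sharing allowed.
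\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} 1979, K\"orner and Marton showed that two separate encoders can convey the modulo-two sum of their sources, each at the entropy of that sum, by applying the same linear map \cite{KM}. The idea has since been carried to computation over MAC \cite{NG} and to many other networks \cite{PPS}, and the binary problem itself is still being studied \cite{TW}. Over $\Zp$ the counterpart of a linear code is a group code, and each nonzero subgroup imposes its own constraint on the rate \cite{CF,KP,SP}. Heidari and Pradhan \cite{HP} relaxed these constraints by keeping only a subset of a group code, which they call a QGC. Their two theorems give achievable regions for distributed source coding and for computation over MAC.

The proof in \cite{HP} analyzes the random generator matrix and the choices of the encoders together. For source coding, a covering lemma, proved by a variance computation over the subgroups, shows that encoding succeeds under $r$ constraints per encoder. The selected codewords depend on the matrix and on the sources, so the decoding error needs a calculation of its own, separate from the packing lemma. Both steps use a count, taken from \cite{SP}, of the typical sequences in a coset. All but one of each encoder's covering constraints are then discarded as redundant. The MAC theorem takes a further error calculation. The extended version \cite{HSP}, whose additional results are not considered here, is also built on packing and covering lemmas. We know of no earlier proof that avoids this machinery.

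In this paper, we prove both theorems by fixing the codebooks before any encoder is defined. We find sets $\cC_1,\cC_2$ such that the desired sequence $\bv Z$ can be recovered from $\bv Z+\bv C_1+\bv C_2$ and the side information, if any, where the \emph{masks} $\bv C_i$ are independent and uniform over $\cC_i$. This takes one union bound. In each of the two problems we then give the decoder a vector with exactly this distribution, so no further decoding analysis is required. The only property of $\cC_i$ that matters to the source encoder is its size, and the size follows from decodability. Hence the covering lemma and its constraints never arise.

The rate regions, the QGC ensemble and the use of random translates of a QGC are due to \cite{HP}. Our contribution is the shorter analysis, and its tools are known. Sorting error events by subgroup is standard for group codes \cite{CF,KP,SP}, and we do it within a truncated union bound of the kind used in \cite{PPV}. Sending the index of the first accepted sample in a shared list is a basic method of channel simulation \cite{HJMR}. Source codes are assembled from transformed copies of a channel code in \cite{AD}, and channel codes are obtained from source codes with side information in \cite{MM}.

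Section \ref{sec:prelim} fixes the notation and the two problems, and Section \ref{sec:mask} states the masking lemma. Sections \ref{sec:dsc} and \ref{sec:mac} deduce the two theorems, and Section \ref{sec:concl} is a summary. The lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Throughout, $p$ is a prime, $r\geq1$, and $i\in\{1,2\}$. Bold letters are row vectors or matrices, $[1:L]=\{1,\dots,L\}$, and logarithms are to base $2$. For $a\in\Zp$ and $0\leq s\leq r$, we write $[a]_s$ for $a$ modulo $p^s$, and we apply this to vectors entrywise. Expressions such as $P(\bv w|\bv q)$ are products of single-letter conditional probabilities.

\subsection{Definitions}
\begin{definition}[Distributed source coding]
Let $(\bv X_1,\bv X_2)$ consist of $n$ i.i.d.\ copies of a pair $(X_1,X_2)$ over $\Zp$. The pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, there are encoders $f_i:\Zp^n\to[1:L_i]$ and a decoder $g$ with
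\[
\tfrac1n\log L_i\leq R_i+\epsilon,\qquad P\{g(f_1(\bv X_1),f_2(\bv X_2))\neq\bv X_1+\bv X_2\}\leq\epsilon .
\]
\end{definition}

\begin{definition}[Computation over MAC]\label{def:mac}
Consider a memoryless MAC with both input alphabets equal to $\Zp$. The pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, there are injective encoders $f_i:[1:\theta_i]\to\Zp^n$ and a decoder $g$ with
\[
\tfrac1n\log\theta_i\geq R_i-\epsilon,\qquad P\{g(\bv Y)\neq f_1(M_1)+f_2(M_2)\}\leq\epsilon .
\]
Here $M_1,M_2$ are independent uniform messages, and $\bv Y$ is the output for the inputs $f_1(M_1),f_2(M_2)$.
\end{definition}

Injectivity rules out constant encoders. The definition in \cite{HP} has neither this requirement nor the slack in the rate. Ours implies it, since every codeword can be repeated equally often.

\begin{definition}[Admissible triple]
A triple $(Q,W_1,W_2)$ is admissible if $Q$ takes values in a finite set $\cQ$ of layers, $W_1$ and $W_2$ take values in $\Zp$ and are independent given $Q$, and $W=W_1+W_2$ satisfies $H(W|Q)>0$.
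\end{definition}

Since $H(W|Q)\geq H(W|Q,W_{3-i})=H(W_i|Q)$, the last condition only excludes the case in which every ratio in the theorems below is $0/0$. Any single bound whose denominator vanishes is omitted, which is the strongest reading of the theorems.

\section{Masking with Quasi Group Codes}\label{sec:mask}
A QGC is a set $\{\bv u\bv G+\bv b:\bv u\in\cU\}$, where $\bv G$ is a $k\times n$ matrix over $\Zp$, $\bv b\in\Zp^n$ and $\cU\subseteq\Zp^k$ \cite{HP}. We ask how large two such codes can be if their codewords are to be removable from a random sequence.

Fix an admissible triple and a pair $(Z,Y)$ with $Z\in\Zp$. The alphabet of $Y$ is arbitrary, as only the conditional probabilities of $Z$ given $Y$ are used. For $0\leq s\leq r-1$ put
\[
b_s=H(W|[W]_s,Q),\qquad c_s=\log p^{r-s}-H(Z|[Z]_s,Y)\geq0,
\]
and define
\begin{equation}\label{eq:gamma}
\rho^*=\min_{s:\,b_s>0}\frac{c_s}{b_s},\qquad \gamma_i=\rho^*H(W_i|Q).
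\end{equation}
Let $(\bv Z,\bv Y)$ consist of $n$ i.i.d.\ copies of $(Z,Y)$. The first lemma treats a mask generated from an i.i.d.\ sequence. It is the only place where the subgroups of $\Zp$ play a role.

\begin{lem}\label{lem:iid}
Let $0<\rho<\rho^*$ and $k=\lceil\rho n\rceil$. Let $(\bv Q,\bv W_1,\bv W_2)$ consist of $k$ i.i.d.\ copies of $(Q,W_1,W_2)$, and let $\bv G$ be a uniform $k\times n$ matrix over $\Zp$. Take these independent of each other and of $(\bv Z,\bv Y)$, and put $\bv W=\bv W_1+\bv W_2$. Then $(\bv W,\bv Z)$ can be estimated from $(\bv Z+\bv W\bv G,\bv Y,\bv Q,\bv G)$ with error probability tending to zero as $n\to\infty$.
\end{lem}
\begin{proof}
The proof is in Appendix \ref{app:iid}.
\end{proof}

Conditioning on types makes $\bv W_1$ and $\bv W_2$ uniform. Moreover, the estimator could not succeed unless $\bv G$ were injective on at least half of the values of each. These two observations give the lemma from which both theorems follow.

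\begin{lem}[Masking]\label{lem:mask}
For every $\epsilon>0$ and all large $n$, there are QGCs $\cC_1,\cC_2\subseteq\Zp^n$ with a common matrix, and a map $\psi$, such that $|\cC_i|\geq2^{n(\gamma_i-\epsilon)}$ and
\begin{equation}\label{eq:mask}
P\{\psi(\bv Z+\bv C_1+\bv C_2,\bv Y)\neq\bv Z\}\leq\epsilon
\end{equation}
whenever $\bv C_i$ is uniform over $\cC_i$ and $\bv C_1$, $\bv C_2$, $(\bv Z,\bv Y)$ are mutually independent.
\end{lem}
\begin{proof}
The proof is in Appendix \ref{app:mask}.
\end{proof}

The last lemma serves only to bound the number of layers.

\begin{lem}\label{lem:card}
For fixed $(Z,Y)$, the pair $(\gamma_1,\gamma_2)$ of any admissible triple is coordinatewise at most a convex combination of the pairs of admissible triples with $|\cQ|\leq r$. It is also at most the pair of a single admissible triple with $|\cQ|\leq r+1$.
\end{lem}
\begin{proof}
The proof is in Appendix \ref{app:card}.
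\end{proof}

\section{Distributed Source Coding}\label{sec:dsc}
To apply Lemma \ref{lem:mask}, encoder $i$ should convey $\bv X_i+\bv C_i$ for a uniform mask $\bv C_i$. The encoder is free to choose the mask, and this freedom saves about $\log|\cC_i|$ of the $n\log p^r$ bits needed to describe a vector.

\begin{theorem}[{\cite[Theorem 1]{HP}}]\label{thm:dsc}
Let $(X_1,X_2)$ be memoryless sources over $\Zp$ with any joint distribution, and let $Z=X_1+X_2$. The pair $(R_1,R_2)$ is achievable if, for some admissible triple,
\begin{equation}\label{eq:dsc}
R_i\geq\log p^r-\frac{H(W_i|Q)}{H(W|[W]_s,Q)}\Big(\log p^{r-s}-H(Z|[Z]_s)\Big)
\end{equation}
for $i=1,2$ and $0\leq s\leq r-1$. Time sharing among triples with $|\cQ|\leq r$ achieves all such pairs.
\end{theorem}

\begin{remark}
The argument for $|\cQ|\leq r$ in \cite[Appendix C]{HP} treats one supporting hyperplane at a time, so it too describes the region through a convex hull. We state the time sharing explicitly in both theorems. Without it, we claim only the bound $r+1$ of Lemma \ref{lem:card}.
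\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:dsc}]
Take $Y$ constant, so that \eqref{eq:dsc} reads $R_i\geq\log p^r-\gamma_i$. Fix $\cC_1,\cC_2,\psi$ as in Lemma \ref{lem:mask}.

\textbf{Codebook Generation:} Put $\alpha_i=|\cC_i|/p^{rn}$ and $L_i=\lceil n/\alpha_i\rceil$. Draw vectors $\bv T_i(j)$, $j\in[1:L_i]$, uniformly from $\Zp^n$, independently of each other and of the sources. The rates satisfy
\[
\tfrac1n\log L_i\leq\log p^r-\gamma_i+\epsilon+\tfrac1n\log(n+1).
\]

\textbf{Encoding:} Encoder $i$ sends the first index $J_i$ with $\bv T_i(J_i)-\bv X_i\in\cC_i$. If there is none, it fails and sends $1$.

\textbf{Decoding:} The decoder outputs $\psi(\bv T_1(J_1)+\bv T_2(J_2))$.

For every value of the sources, the differences $\bv T_i(j)-\bv X_i$ are i.i.d.\ and uniform. So the two lists of differences are independent of each other and of $(\bv X_1,\bv X_2)$. Encoder $i$ fails with probability $(1-\alpha_i)^{L_i}\leq e^{-n}$. If it does not fail, then $\bv C_i=\bv T_i(J_i)-\bv X_i$ is the first entry of its list that lies in $\cC_i$, and is therefore uniform over $\cC_i$. Both $\bv C_i$ and the failure event depend on the $i$th list alone. Hence, given that neither encoder fails, $(\bv Z,\bv C_1,\bv C_2)$ has exactly the distribution in Lemma \ref{lem:mask}, and
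\[
\bv T_1(J_1)+\bv T_2(J_2)=\bv Z+\bv C_1+\bv C_2 .
\]
By \eqref{eq:mask}, the error probability is at most $\epsilon+2e^{-n}$, and some fixed choice of the vectors $\bv T_i(j)$ does at least as well. As $\epsilon$ is arbitrary, $(R_1,R_2)$ is achievable. The last assertion follows from Lemma \ref{lem:card}.
\end{proof}

\begin{example}\label{ex:dsc}
In \cite[Example 1]{HP}, $Z$ has distribution $(0.06,0.54,0.04,0.36)$ over $\ZZ_4$, $Q$ is constant, and each $W_i$ is Bernoulli$(0.05)$. Then $H(W_i)\approx0.2864$, $(b_0,b_1)\approx(0.4778,0.02485)$ and $(c_0,c_1)\approx(0.5601,0.02905)$. This gives $\rho^*\approx1.169$ and $\gamma_i\approx0.335$, so each encoder can use the rate $2-\gamma_i\approx1.665$.
\end{example}

\section{Computation Over MAC}\label{sec:mac}
Over a MAC the masks are the messages. The masked sum is fixed in advance as part of the code, and the channel output is the side information.

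\begin{theorem}[{\cite[Theorem 2]{HP}}]\label{thm:mac}
Consider a memoryless MAC with input alphabets $\Zp$. Let $Y$ be its output for independent uniform inputs $X_1,X_2$, and let $Z=X_1+X_2$. The pair $(R_1,R_2)$ is achievable if, for some admissible triple,
\begin{equation}\label{eq:mac}
R_i\leq\frac{H(W_i|Q)}{H(W|[W]_s,Q)}\,I(Z;Y|[Z]_s)
\end{equation}
for $i=1,2$ and $0\leq s\leq r-1$. Time sharing among triples with $|\cQ|\leq r$ achieves all such pairs.
\end{theorem}

\begin{proof}
Since $Z$ is uniform, $c_s=I(Z;Y|[Z]_s)$, and \eqref{eq:mac} reads $R_i\leq\gamma_i$. Fix $\cC_1,\cC_2,\psi$ as in Lemma \ref{lem:mask}.

\textbf{Codebook Generation:} Use $\cC_i$ as the $i$th message set. Draw $\bv B_1,\bv B_2$ uniformly from $\Zp^n$, independently of each other and of the messages.

\textbf{Encoding:} For the message $\bv C_i$, encoder $i$ transmits $\bv X_i=\bv B_i-\bv C_i$. This map is injective.

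\textbf{Decoding:} The decoder outputs $\psi(\bv B_1+\bv B_2,\bv Y)$.

For every value of the messages, $\bv X_1$ and $\bv X_2$ are independent and uniform. So, with $\bv Z=\bv X_1+\bv X_2$, the pair $(\bv Z,\bv Y)$ consists of $n$ i.i.d.\ copies of $(Z,Y)$ and is independent of $(\bv C_1,\bv C_2)$. Since $\bv B_1+\bv B_2=\bv Z+\bv C_1+\bv C_2$, the error probability is at most $\epsilon$ by \eqref{eq:mask}. Some fixed choice of $\bv B_1,\bv B_2$ does at least as well. The last assertion follows from Lemma \ref{lem:card}.
\end{proof}

\begin{example}
In \cite[Example 2]{HP}, $Y=X_1+X_2+N$ over $\ZZ_4$, where the independent noise $N$ has the distribution in Example \ref{ex:dsc}. With uniform inputs $Y$ is independent of $N$, so $H(Z|[Z]_s,Y)=H(N|[N]_s)$ and the numbers $c_s$ are unchanged. The same triple achieves $\gamma_i\approx0.335$. This is why the rates of the two examples add up to $\log4$.
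\end{example}

\section{Conclusion}\label{sec:concl}
Both rate regions of \cite{HP} follow from one property of a pair of QGCs: the sum of two random codewords can be removed from a memoryless sequence. One union bound establishes this property. The two coding schemes then reproduce its hypothesis exactly, and make no further use of the structure of the codes.

\appendices
\section{Proof of Lemma \ref{lem:iid}}\label{app:iid}
Put $\pi(\bv w,\bv z)=P(\bv w|\bv Q)P(\bv z|\bv Y)$. The estimator outputs a pair that maximizes $\pi$ among those consistent with the observation $\bv Z+\bv W\bv G$, that is, among the solutions of
\begin{equation}\label{eq:collide}
(\bv w-\bv W)\bv G=\bv Z-\bv z .
\end{equation}
Condition on $(\bv Q,\bv W,\bv Z,\bv Y)$. For $0\leq s\leq r-1$, call $(\bv w,\bv z)$ a \emph{rival of level $s$} if
\[
\pi(\bv w,\bv z)\geq\pi(\bv W,\bv Z),\qquad([\bv w]_s,[\bv z]_s)=([\bv W]_s,[\bv Z]_s),\qquad[\bv w]_{s+1}\neq[\bv W]_{s+1}.
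\]
The rivals do not depend on $\bv G$. By \eqref{eq:collide}, a wrong output has $\bv w\neq\bv W$, and the largest power $p^s$ dividing $\bv w-\bv W$ also divides $\bv Z-\bv z$. So every wrong output is a rival that satisfies \eqref{eq:collide}.

For a rival of level $s$ we have $\bv w-\bv W=p^s\bv u$, where some entry of $\bv u$ is invertible in $\Zp$. Then $\bv u\bv G$ is uniform over $\Zp^n$, so $p^s\bv u\bv G$ is uniform over $p^s\Zp^n$, and \eqref{eq:collide} has probability $p^{-n(r-s)}$. If $N_s$ is the number of rivals of level $s$, the union bound gives
\begin{equation}\label{eq:union}
P\{\text{error}\}\leq\EE\min\Big\{1,\ \sum_{s=0}^{r-1}N_s\,p^{-n(r-s)}\Big\}.
\end{equation}

If $b_s=0$, then $\bv W$ is almost surely the only sequence in its class modulo $p^s$ with positive probability given $\bv Q$, so $N_s=0$. Now let $b_s>0$. The rivals of level $s$ each have mass at least $\pi(\bv W,\bv Z)$, and they lie in a class of total mass $P([\bv W]_s|\bv Q)P([\bv Z]_s|\bv Y)$. Therefore
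\[
N_s\leq\frac{1}{P(\bv W|[\bv W]_s,\bv Q)\,P(\bv Z|[\bv Z]_s,\bv Y)} .
\]
The logarithm of the right side is a sum of $k$ i.i.d.\ terms of mean $b_s$ and $n$ i.i.d.\ terms of mean $\log p^{r-s}-c_s$. Since $\rho b_s<c_s$, the weak law of large numbers gives $N_sp^{-n(r-s)}\to0$ in probability. By bounded convergence, the right side of \eqref{eq:union} tends to zero. \qed

\section{Proof of Lemma \ref{lem:mask}}\label{app:mask}
If $\rho^*=0$, take $\cC_1=\cC_2=\{\bv0\}$ and $\psi(\bv z,\bv y)=\bv z$. Otherwise assume $\epsilon\leq1$, and apply Lemma \ref{lem:iid} with $\rho$ so close to $\rho^*$ that $\rho H(W_i|Q)>\gamma_i-\epsilon$ for both $i$.

\emph{Uniformity.} Let $\cU_i$ be the set of sequences that have the same joint type with $\bv Q$ as $\bv W_i$ has. The probability $P(\bv w_i|\bv Q)$ is constant on $\cU_i$. So, given $\Theta=(\bv G,\bv Q,\cU_1,\cU_2)$, the vector $\bv W_i$ is uniform over $\cU_i$, the law of $(\bv Z,\bv Y)$ is unchanged, and $\bv W_1$, $\bv W_2$, $(\bv Z,\bv Y)$ are mutually independent.

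The usual estimate for multinomial coefficients \cite[Lemma 2.5]{CK} states that $|\cU_i|\geq(k+1)^{-p^r|\cQ|}\,2^{k\hat H_i}$, where $\hat H_i$ is the empirical conditional entropy of $\bv W_i$ given $\bv Q$. By the weak law, $\hat H_i\to H(W_i|Q)$ in probability. By Markov's inequality, $P\{\text{error}\,|\,\Theta\}\to0$ in probability. For large $n$ we can therefore fix a value of $\Theta$ with
\[
|\cU_i|\geq2\cdot2^{n(\gamma_i-\epsilon)}\quad(i=1,2),\qquad P\{\text{error}\,|\,\Theta\}\leq\epsilon/4 .
\]

\emph{Injectivity.} By averaging, there is a value $(\bv w_2,\bv z,\bv y)$ for which the estimator is correct for all $\bv w_1$ in a set $\cV_1\subseteq\cU_1$ with $|\cV_1|\geq|\cU_1|/2$. For $\bv w_1\in\cV_1$, the vector $\bv w_1\bv G$ determines the input of the estimator, hence its output $(\bv w_1+\bv w_2,\bv z)$, hence $\bv w_1$. So $\bv G$ is injective on $\cV_1$. Choose $\cV_2\subseteq\cU_2$ in the same way.

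Put $\cC_i=\{\bv w\bv G:\bv w\in\cV_i\}$, so that $|\cC_i|=|\cV_i|\geq2^{n(\gamma_i-\epsilon)}$, and let $\psi$ return the estimate of $\bv Z$. Condition on the event $\{\bv W_1\in\cV_1,\bv W_2\in\cV_2\}$. The masks $\bv C_i=\bv W_i\bv G$ and the pair $(\bv Z,\bv Y)$ then have the joint distribution in the lemma. The event has probability at least $1/4$, so the conditional error probability is at most $\epsilon$. \qed

\section{Proof of Lemma \ref{lem:card}}\label{app:card}
Put $a_i(q)=H(W_i|Q=q)$ and $b_s(q)=H(W|[W]_s,Q=q)$. Both are at most $b_0(q)$, so we may restrict all sums to the layers with $b_0(q)>0$. The set
\[
\Lambda=\Big\{\lambda\geq0:\ \sum_q\lambda_qb_s(q)\leq c_s\ \text{ for }0\leq s\leq r-1\Big\}
\]
is a polytope, bounded because of the constraint $s=0$. It contains the point $\lambda^*_q=\rho^*P(Q=q)$, at which the linear function $A_i(\lambda)=\sum_q\lambda_qa_i(q)$ equals $\gamma_i$.

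Conversely, let $\lambda\in\Lambda$ have $\sigma=\sum_q\lambda_q>0$. Give $Q$ the distribution $\lambda/\sigma$ and keep the conditional laws of $W_1,W_2$. The new triple is admissible, and its value of $\rho^*$ in \eqref{eq:gamma} is at least $\sigma$. So its pair is at least $(A_1(\lambda),A_2(\lambda))$. For $\lambda=0$, any admissible triple with one layer has this property.

Apart from nonnegativity, $\Lambda$ has $r$ constraints, so each vertex has at most $r$ nonzero coordinates. Writing $\lambda^*$ as a convex combination of vertices proves the first claim. For the second, add the constraint $A_2(\lambda)\geq\gamma_2$ and take a vertex that maximizes $A_1$. It has at most $r+1$ nonzero coordinates and satisfies $A_1\geq\gamma_1$. \qed

\end{document}
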